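# What Sufficient Decrease Can Buy: Optimal Query Complexity of Stochastic Variance Reduction with Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The sufficient decrease methods SVRG-SD and SAGA-SD combine component gradients with exact one-dimensional searches of the full objective. The known finite-sum lower bounds do not cover such searches, and we determine how much they can help. Consider $n\ge d$ convex quadratic components in dimension $d$, with any known convex regularizer and condition number $\kappa$. The optimal total number of component gradients and line searches is
$$\widetilde\Theta\big(\min\{n,\ d^2,\ d+d^{2/3}\kappa^{1/3}\}\big).$$
The same law holds for all smooth convex components when each sampled component is charged once. Without strong convexity it gives an optimal $1/T^3$ rate. The two kinds of query together are therefore polynomially stronger than either one alone.

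The cube root depends on the convexity of the components. If only their average is convex, the complexity is $\widetilde\Theta(\min\{Nd,\ N+N^{3/4}\sqrt\kappa\})$ with $N=\min\{n,d\}$. We prove this by simulating component gradients with scalar measurements of the full Hessian. All lower bounds hold for arbitrary randomized algorithms.

## 1 Introduction

Stochastic variance reduction methods such as SVRG [1] and Prox-SVRG [2] minimize a strongly convex average of $n$ smooth convex functions at a linear rate. Accelerated variants such as Katyusha [3] need $\widetilde O(n+\sqrt{n\kappa})$ component gradients. In high dimension, this is optimal among methods that access the components one at a time [4].

Shang et al. [5] added an operation of another kind. Their methods rescale the iterate by a coefficient found through an exact search of the *full* objective along a line. For Lasso and ridge regression, precomputed summaries of the data make this search cheap. The methods often beat Katyusha in experiments, although the rates stated for them are not accelerated. Can exact searches of the full objective lower the complexity of the problem, and by how much?

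**Challenges and Main Contributions.** Replacing each full gradient by $d$ line searches replaces $n$ by $d$, but leaves the factor $\sqrt\kappa$. Lower bounds face a different obstacle: a line search returns exact real numbers that depend on every component, and these can guide later component queries. Our results are as follows.

- For convex components, we find the optimal trade-off between the two resources. With $G\le n/8$ sampled components, $\widetilde\Theta(d\min\{d,1+\sqrt{\kappa/G}\})$ line searches are necessary and sufficient.
- Balancing the two gives the cube-root law, and a $1/T^3$ rate for non-strongly convex (non-SC) problems. The upper bounds cover ridge regression, Lasso, elastic-net and logistic regression.
- For nonconvex components with a convex average, we determine the complexity for all $n$, $\kappa$ and large $d$. Line search then replaces $n$ by $\min\{n,d\}$ and achieves nothing further.

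For example, let $\kappa=d^2$ and $n\ge d^2$. With convex quadratic components, either kind of query alone needs $\Omega(d^2)$ calls, while together they need $\widetilde\Theta(d^{4/3})$. With nonconvex components the answer is $\widetilde\Theta(d^{7/4})$.

These results count queries, not running time. Section 6 lists the cases left open.

## 2 Preliminary and Related Work

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^TPx$. The letters $c,C$ denote positive universal constants. Tildes hide polylogarithmic factors in the problem parameters. The problem is
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $r$ is a known closed proper convex function.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f$ is convex.

**Assumption 2.** $F$ is $\mu$-strongly convex (SC), and $\kappa=L/\mu\ge1$.

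Let $x^*$ be the minimizer, $F^*=F(x^*)$, and $\Delta=F(x_0)-F^*$ for a given $x_0\in\operatorname{dom}r$. An *$\varepsilon$-solution* is a point with $F(x)-F^*\le\varepsilon\Delta$. An algorithm has fixed query budgets. On every instance of the class considered, it must return an $\varepsilon$-solution with probability at least $2/3$.

### 2.2 SVRG-SD and Line Queries

SVRG-SD scales its iterate $x$ by the minimizer of $F(\theta x)$ plus a known quadratic penalty on $\theta-1$. For least squares, its closed forms use two scalars that determine $f(x)$ up to a fixed constant. The following query covers this step and any other line search on $F$.

**Definition 1.** A *line query* $(x,v)$ returns the function $\theta\mapsto f(x+\theta v)$. A *gradient query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *sample query* $i$ returns the function $f_i$.

Our algorithms read only the value and slope of a line query at $\theta=0$, so $d$ line queries give $\nabla f(x)$. For quadratic $f$, two values give the slope exactly. Our lower bounds allow the algorithm to see the whole function. For a linear model with a known loss, a sample query reads one data point.

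### 2.3 Closest Earlier Results

Zhang, Mahdavi and Jin [6] counted full and stochastic gradients separately. Jin, Karmarkar, Sidford and Wang [7] showed that $\widetilde O(m)$ reused samples and $\widetilde O(\sqrt{\kappa/m})$ full gradients suffice. Theorem 1(b) is their argument, adapted to a regularizer and to line queries.

Dorn et al. [8] proved that randomized algorithms using only exact values need $\Omega(d\min\{d,\sqrt\kappa\})$ queries. We use their inequality for Wishart matrices on affine slices. Wishart instances were used for gradient lower bounds in [9].

For nonconvex components, $\widetilde O(n+n^{3/4}\sqrt\kappa)$ gradient queries suffice [10]. Zhou and Gu [11] proved a matching bound for linear-span methods under average smoothness. None of these lower bounds allows both component queries and values of the full objective.

## 3 Variance Reduction with Line Queries

Both algorithms obtain full gradients from line queries. A sample of size about $m$ handles all curvature above $\lambda=L/m$, which leaves a condition number of about $\kappa/m$. The sample is paid for only once.

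### 3.1 Quadratic Components

Let $H_i=\nabla^2f_i\succeq0$ and $H=\nabla^2f$.

> **Algorithm 1** (input $m\in[1,\kappa]$)
>
> 1. Set $\lambda=L/m$ and draw $M=\lceil Cm\log(100d)\rceil$ independent uniform indices.
> 2. Using gradient queries at these indices, compute $P$ with $H+\lambda I\preceq P\preceq12(H+\lambda I)$, as in Appendix A.
> 3. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times: restart FISTA [12] at the current point and run $\lceil10\sqrt{1+\lambda/\mu}\rceil$ steps in the norm $\|\cdot\|_P$.

Each step minimizes $\langle\nabla f(y),x\rangle+\frac12\|x-y\|_P^2+r(x)$ and uses $d$ line queries.

### 3.2 General Components

Define
$$p(y)=\arg\min_x\Big\{F(x)+\frac\lambda2\|x-y\|^2\Big\},\qquad y^+=\operatorname{prox}^r_{1/L}\big(y-\nabla f(y)/L\big).$$
Let $\widehat p_I(y)$ be the approximation to $p(y)$ computed by $S$ epochs of Prox-SVRG with index sequence $I$.

> **Algorithm 2** (input $\lambda\in[\mu,L]$; the parameters $K,S,\rho$ are set in Appendix A)
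>
> 1. Draw $I$ once. Set $\gamma=\mu/(\mu+\lambda)$ and $y_0=x_0$.
> 2. For $t=1,\dots,K$, draw $\xi_t\sim\mathcal N(0,I_d)$ and set
> $$x_t=\widehat p_I(y_{t-1})+\rho\xi_t,\qquad y_t=x_t+\tfrac{1-\sqrt\gamma}{1+\sqrt\gamma}(x_t-x_{t-1}).$$
> 3. Output $x_K^+$.

As in [7], the small perturbation makes the iterates almost independent of $I$.

## 4 Complexity Analysis

### 4.1 Complexity of SC Problems

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, every $f_i$ is convex, and $1\le m\le\kappa$. An $\varepsilon$-solution can be found with $\widetilde O(d\sqrt{\kappa/m})$ line queries together with*

*(a) $\widetilde O(m+d)$ gradient queries, if the components are quadratic;*

*(b) $\widetilde O(m)$ sample queries, in general.*

*In (b), the sampled components are evaluated $\widetilde O(\sqrt{m\kappa})$ times in total.*

**Theorem 2.** *There are universal constants $c,\varepsilon_0,d_0>0$ with the following property. Let $d\ge d_0$ and $1\le G\le n/8$. Suppose an algorithm finds an $\varepsilon_0$-solution for all convex quadratic components satisfying Assumptions 1 and 2 with $r=0$. If it uses $G$ sample or gradient queries and $V$ line queries, then*
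$$V\ge c\,d\min\{d,\ 1+\sqrt{\kappa/G}\}.$$

**Corollary 1 (SC).** *For $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, the optimal total number of queries is*
$$\widetilde\Theta\big(\min\{n,\ d^2,\ d+d^{2/3}\kappa^{1/3}\}\big)$$
*in each of the following settings:*

*(a) convex quadratic components, with gradient and line queries, when $n\ge d$;*

*(b) smooth convex components, with sample and line queries, for every $n$.*

All proofs are in the Supplementary Material.

### 4.2 Complexity of Non-SC Problems

**Corollary 2 (Non-SC).** *Replace Assumption 2 by $\|x_0-x^*\|\le R$, and let $d\ge d_0$. In both settings of Corollary 1, the complexity of reaching $F(x)-F^*\le\epsilon$, for $\epsilon\le cLR^2$, is*
$$\widetilde\Theta\big(\min\{n,\ d^2,\ d+(d^2LR^2/\epsilon)^{1/3}\}\big).$$

For $d\ll T\ll\min\{n,d^2\}$, the optimal error after $T$ queries is therefore $\widetilde\Theta(LR^2d^2/T^3)$. With values alone it is $\Theta(LR^2d^2/T^2)$ [8].

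## 5 Extensions

### 5.1 Nonconvex Components

We now require convexity of $f$ only.

**Theorem 3.** *Let $N=\min\{n,d\}$, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$. Under Assumptions 1 and 2, the optimal total number of gradient and line queries is*
$$\widetilde\Theta\big(\min\{Nd,\ N+N^{3/4}\sqrt\kappa\}\big).$$
*More precisely, even for quadratic components and $r=0$, an algorithm with $G$ gradient queries and $V$ line queries must satisfy*
$$\frac GN+\frac Vd\ \ge\ \frac{c}{\log^2d}\,\min\Big\{d,\ 1+\frac{\sqrt\kappa}{N^{1/4}}\Big\}.\tag{2}$$

Here the algorithm may visit every component many times, so a hard instance cannot be hidden in unseen components. We instead split its Hessian into $N$ Gaussian shares. A gradient query then returns $d$ exact numbers, but carries only $\widetilde O(d/N)$ nats about the Hessian on average. We show that it can be simulated by that many scalar measurements, up to a logarithm.

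### 5.2 One Data Point per Component

The hard components in Theorem 2 have full rank, like blocks of least-squares terms. For ordinary ridge regression we prove a weaker bound.

**Proposition 1.** *Let $f_i(x)=\frac12(a_i^Tx-b_i)^2$ with $\|a_i\|^2\le L$, and let $r=\frac\mu2\|\cdot\|^2$. Suppose $d_0\le d\le G\le n/(32d)$ and $\kappa\ge CG$. Finding an $\varepsilon_0$-solution with $G$ sample queries requires at least $c\,d\min\{d,(\kappa/G)^{1/3}\}$ line queries.*

## 6 Conclusions & Future Work

Exact searches of the full objective change the query complexity of finite-sum optimization. With convex components they allow a cube-root dependence on $\kappa$, which is optimal in the settings of Corollary 1. Without that convexity they only replace $n$ by $\min\{n,d\}$.

Three cases remain open.

- For convex non-quadratic components with every gradient evaluation charged, Theorem 1(b) gives $\widetilde O(d+\sqrt{d\kappa})$. Our lower bound is only the cube-root law.
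- For rank-one components, the exponent of $\kappa/G$ in the trade-off lies between $1/3$ and $1/2$.
- Corollary 1(a) does not treat $n<d$.

---

# Supplementary Materials

## Appendix A: Proof of Theorem 1

The first lemma is a tool that combines rank-one deflation with repeated halving, in the spirit of [13].

**Lemma 1.** *Let $B_1,\dots,B_M\succeq0$ with $\sum_jB_j\preceq LI$, and let $\Sigma=\lambda I+\sum_jB_j$ with $\lambda>0$. Using $\widetilde O(M+d)$ products $B_ju$, one can compute $P$ such that $\Sigma/2\preceq P\preceq2\Sigma$ with probability at least $0.95$.*

*Proof.* Set $\ell=\lceil\log_2(100M)\rceil$, $t=1/(2\ell)$ and $\tau=t^2/(2\log(200d\ell))$. Start from $P=\lambda I$ and residuals $E_j=B_j$. Perform $\ell$ rounds of the following two steps.

*Deflation.* For each surviving $j$, use $\widetilde O(1)$ randomized power iterations to find $u$ for which $u^TE_ju/u^TPu$ is at least half its maximum. If the ratio is at least $\tau/2$, set $z=E_ju/\sqrt{u^TE_ju}$, move $zz^T$ from $E_j$ to $P$, and repeat.

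These moves preserve $E_j\succeq0$ and the total $P+\sum_jE_j$. They end with $E_j\preceq\tau P$ for every $j$. Each move multiplies $\det P$ by at least $1+\tau/2$, because
$$z^TP^{-1}z\ge\frac{(z^Tu)^2}{u^TPu}=\frac{u^TE_ju}{u^TPu}.$$

*Halving.* Independently discard or double each residual, with equal probabilities. In coordinates where the total is $I$, it changes by $\sum_j\pm E_j$, and $\sum_jE_j^2\preceq\tau I$. The matrix Rademacher inequality [14] bounds the norm of this change by $t$, except with probability $2de^{-t^2/(2\tau)}=1/(100\ell)$.

After $\ell$ rounds, no residual survives with probability at least $0.99$. The total stays between $(1-t)^\ell\Sigma\succeq\Sigma/2$ and $(1+t)^\ell\Sigma\preceq2\Sigma$. In particular, $P\preceq2(L+\lambda)I$ throughout, so there are $O(d\tau^{-1}\log(2+2L/\lambda))$ moves.

Each residual is a multiple of $B_j$ minus a known matrix, so a product with it costs one product with $B_j$. We choose the number of power iterations so that all calls succeed with probability $0.99$, and stop if the budget is exceeded. ∎

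**Proof of Theorem 1(a).** Take $B_j=H_{i_j}/M$. A product with $B_j$ costs two gradient queries. The matrix Chernoff bound [14] gives, with probability at least $0.95$,
$$\tfrac12(H+\lambda I)\preceq\Sigma\preceq\tfrac32(H+\lambda I).$$
Four times the output of Lemma 1 is therefore the matrix required by Algorithm 1.

The gap $F(x)-F^*$ is at least both $\frac12\|x-x^*\|_H^2$ and $\frac\mu2\|x-x^*\|^2$. Hence
$$\|x-x^*\|_P^2\le24(1+\lambda/\mu)\,(F(x)-F^*).$$
Since $H\preceq P$, running $K$ FISTA steps from $x$ leaves a gap of at most $2\|x-x^*\|_P^2/(K+1)^2$ [12]. Thus each restart halves the gap. ∎

**Lemma 2.** *Under Assumptions 1 and 2, let $g(x)=L(x-x^+)$ and $D=4\|g(x_0)\|/\mu$. Then*
$$\|x_0-x^*\|\le D,\qquad\Delta\ge\frac{\mu^2D^2}{32L},\qquad F(x^+)-F^*\le\frac L2\|x-x^*\|^2.$$
*Moreover, $O(d\log(2\kappa/\varepsilon))$ evaluations of $f$ and $\nabla f$ suffice to find an $\varepsilon$-solution.*

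*Proof.* The proximal gradient inequality [12] states that
$$F(z)\ge F(x^+)+\langle g(x),z-x\rangle+\|g(x)\|^2/(2L).\tag{3}$$
Taking $z=x=x_0$ gives the second claim, and taking $z=x^*$ gives the third. With $z=x^*$, strong convexity also gives $\|x^+-x^*\|\le3\|g(x)\|/\mu$, which proves the first.

We may assume $D>0$. Run the center-of-gravity method on the ball of radius $2D$ about $x_0$, with cuts $\langle g(x),z-x\rangle\le0$. While $x^+$ is not an $\varepsilon$-solution, (3) shows that the cut preserves the ball about $x^*$ of radius $\sqrt{2\varepsilon\Delta/L}\ge\sqrt\varepsilon D/(4\kappa)$. By Grünbaum's inequality, each cut removes at least a $1/e$ fraction of the volume. This bounds the number of cuts, and we return the best $x^+$ found. ∎

**Proof of Theorem 1(b).** Let $\lambda=L/m$ and $\Phi=F+\frac\lambda2\|\cdot-y\|^2$. Start the inner solver with one proximal gradient step for $\Phi$ from $y$. Its gap is at most $\frac L2\|y-p(y)\|^2\le\frac L2\|y-x^*\|^2$.

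With step size $1/(10L)$ and epoch length $\lceil100m\rceil$, each Prox-SVRG epoch multiplies the expected gap by at most $0.85$ [2, Theorem 3.1]. Therefore, for every fixed $y$,
$$\mathbb E_I\|\widehat p_I(y)-p(y)\|^2\le\kappa\,(0.85)^S\,\|y-x^*\|^2.\tag{4}$$

First consider the *ideal process*, which uses $p$ in place of $\widehat p_I$ and is independent of $I$. It is Nesterov's method on the Moreau envelope of $F$, with gradient errors of norm $\lambda\rho\|\xi_t\|$. This envelope is $\lambda$-smooth and $\gamma\lambda$-strongly convex. If $\rho\|\xi_t\|\le\delta$ for all $t$, then [15, Proposition 4] gives
$$\|x_t-x^*\|\le2\gamma^{-1/2}(1-\sqrt\gamma)^{t/2}D+2t\delta/\gamma.$$
Choose
$$\omega=\frac{\sqrt\varepsilon}{8\kappa},\qquad K=\Big\lceil\frac2{\sqrt\gamma}\log\frac2{\omega\sqrt\gamma}\Big\rceil,\qquad\delta=\frac{\omega\gamma D}{2K},\qquad\rho=\frac\delta{10\sqrt{dK}}.$$
By Markov's inequality, the condition on the perturbations holds with probability at least $0.99$. In that case $\|y_t-x^*\|\le12\sqrt\kappa D$ for all $t$, and $\|x_K-x^*\|\le2\omega D$. By Lemma 2, $x_K^+$ is an $\varepsilon$-solution.

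Now couple the actual and ideal processes step by step, conditionally on $I$. The total variation distance between $\mathcal N(u,\rho^2I_d)$ and $\mathcal N(v,\rho^2I_d)$ is at most $\|u-v\|/\rho$. We may apply (4) along the ideal process because that process is independent of $I$. Hence the actual process fails with probability at most
$$0.01+12K\kappa D\,(0.85)^{S/2}/\rho.$$
This is at most $0.02$ for $S=O(\log(2d\kappa/\varepsilon))$.

The algorithm samples $O(mS)$ components, evaluates them $O(KmS)$ times, and makes $O(KSd)$ line queries. Since $K=\widetilde O(\sqrt{\kappa/m})$, the claim follows. ∎

## Appendix B: A Hard Linear System

A *measurement* of a symmetric matrix $W$ returns $\langle Q,W\rangle$ for a chosen matrix $Q$. A line query to a quadratic with known linear and constant terms costs three measurements of its Hessian.

Write $W\sim\mathcal W_a$ if $W=X^TX$, where $X$ is a standard Gaussian $\nu\times d$ matrix and $\nu=d+1+a$. The density of $W$ is proportional to $\det(W)^{a/2}e^{-\operatorname{tr}W/2}$. Also, $\mathbb EW=\nu I$ and $\mathbb EW^{-1}=I/a$.

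**Fact 1** (Dorn et al. [8, Theorem A.1], with $\zeta=a/2$). *Let $a\ge4$. Restrict this density to any affine subspace meeting the positive definite cone, and normalize it. Under the resulting law, $\mathbb EW^{-1}\preceq\frac\nu a(\mathbb EW)^{-1}$.*

Fix a large universal constant $k_0$. For $k_0\le k\le d/k_0$, put $a=\lceil d/k\rceil$. The next lemma follows the posterior trace method of [8]. We give its proof because we need an average-case statement for arbitrary measurements.

**Lemma 3.** *Let $W\sim\mathcal W_a$. An algorithm making at most $cdk$ adaptive measurements finds a unit vector $u$ with $u^TWu\le256a^2/d$ with probability at most $0.1$.*

*Proof.* Let the algorithm finish by measuring $u^TWu$, for $T$ measurements in all. Given its seed and answers, $W$ has the original density restricted to an affine slice of codimension $T'\le T$. Write $\mathbb E'$ for this conditional expectation, and set
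$$U=a\,\mathbb E'W^{-1},\qquad Z=\mathbb E'W/\nu.$$
Then $\mathbb EU=\mathbb EZ=I$, and Fact 1 gives $Z\preceq U^{-1}$.

The density vanishes on the boundary of the cone. Integrating by parts on the slice, along the vector field $W-\mathbb E'W$, gives
$$\frac{d(d+1)}2-T'+\frac a2\Big(d-\operatorname{tr}(\mathbb E'W\,\mathbb E'W^{-1})\Big)=0.$$
Thus $\operatorname{tr}(ZU)=d-2T'/\nu$, and
$$\mathbb E\big[\operatorname{tr}U+\operatorname{tr}Z-2\operatorname{tr}(ZU)\big]\le4T/\nu.$$

In an eigenbasis of $U$, the bracket equals $\sum_j(U_{jj}+Z_{jj}-2U_{jj}Z_{jj})$, where $U_{jj}Z_{jj}\le1$. Each term is nonnegative and is at least $U_{jj}-2$. Hence $\mathbb E\|U\|\le2+4T/\nu$.

Finally, $\|U\|\ge a\,\mathbb E'[u^TW^{-1}u]\ge a/(u^TWu)$. By Markov's inequality, the success probability is at most $(512/k)(2+4T/d)$. This is at most $0.1$ for large $k_0$ and small $c$. ∎

**Lemma 4.** *There are universal constants $c_1,\delta_0\in(0,1/4)$ with the following property. Let $b\in\{a,2a\}$, $W\sim\mathcal W_b$ and $A=W/(9d)$. With probability at least $0.99$:*

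*(i) $c_1k^{-2}I\preceq A\preceq I$, and $w=(W^{-1})_{11}\in[1/(2b),2/b]$.*

*(ii) Whenever $\|A'-A\|\le\delta_0c_1k^{-2}$, every $\delta_0^2$-solution $x$ of $\frac12x^TA'x-e_1^Tx$, with starting point $0$, is nonzero and satisfies $x^TWx\le64(b^2/d)\|x\|^2$.*

*Proof.* Let $z=W^{-1}e_1$. Regressing the first column of $X$ on the others gives
$$1/w\sim\chi^2_{b+2},\qquad\|z\|^2/w^2-1\sim\chi^2_{d-1}/\chi^2_{b+3}.$$
We also have $\Pr[\sigma_{\min}(X)\le t(\sqrt\nu-\sqrt{d-1})]\le(Ct)^{b+2}+e^{-c\nu}$ [16]. For large $k_0$, these facts and Gaussian concentration give, with probability at least $0.99$,
$$\frac1{2b}\le w\le\frac2b,\qquad\|z\|\ge\frac{\sqrt{wd}}{2b},\qquad\frac{c'b^2}dI\preceq W\preceq9dI,$$
where $c'\le1$ is universal. This proves (i) with $c_1=c'/9$.

For (ii), replace $x$ by $x/(9d)$ and put $W'=9dA'$. Then $(1-\delta_0)W\preceq W'\preceq(1+\delta_0)W$. Both $\|x-W'^{-1}e_1\|_W$ and $\|W'^{-1}e_1-z\|_W$ are at most $2\delta_0\sqrt w$. Taking $\delta_0=\sqrt{c'}/16$ gives $\|x\|\ge\sqrt{wd}/(4b)$ and $\|x\|_W\le2\sqrt w$, as required. ∎

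Multiplying the Hessian or the linear term by a positive scalar does not affect (ii). We set $\varepsilon_0=\delta_0^2$.

## Appendix C: Proofs of Theorem 2 and Corollaries 1 and 2

**Proof of Theorem 2.** Choose a uniformly random set $J\subset[n]$ of size $h=\lfloor n/(8G)\rfloor\ge n/(16G)$. In both families below, the components outside $J$ are known in advance, and $f$ does not depend on the location of $J$.

Consider the run in which every component query is answered as if its index were outside $J$. This run is independent of $J$, so it differs from the true run with probability at most $Gh/n\le1/8$.

First take
$$f_i(x)=\tfrac L2\|x\|^2-\mathbf 1\{i\in J\}\,z^Tx,\qquad z\sim\mathcal N(0,I).$$
A line query reveals two linear functionals of $z$. If $V\le d/4$, a standard Gaussian part of $z$ of dimension at least $d/2$ remains unobserved. For large $d$, the relative error is then at least $1/8$ with probability $0.9$. Thus $V>d/4$.

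This proves the theorem unless $d$ and $\kappa/G$ both exceed a large constant. In that case let $k=c\min\{d,\sqrt{\kappa/G}\}$, draw $A$ as in Lemma 4 with $b=a$, and take
$$f_i(x)=\mathbf 1\{i\in J\}\,\tfrac L2x^TAx-e_1^Tx.$$
On the event of Lemma 4, every component is convex and $L$-smooth, and
$$\nabla^2f\succeq\frac{c_1L}{16Gk^2}I\succeq\mu I.$$
The modified run uses $3V$ measurements of $W$. By Lemma 4, it produces the vector of Lemma 3 with probability at least $0.99\cdot\frac23-\frac18>0.1$. Hence $V\ge cdk$. ∎

**Proof of Corollary 1.** Theorem 1 with $m=\min\{\kappa,d^{2/3}\kappa^{1/3}\}$ gives the third term of the minimum. Lemma 2, with gradients from line queries, gives $\widetilde O(d^2)$.

In setting (b), $n$ sample queries reveal the instance. In setting (a), apply Lemma 1 to all the matrices $H_i/n$ with $\lambda=\mu$. Algorithm 1 then needs only $O(\log(1/\varepsilon))$ full gradients, for a total of $\widetilde O(n+d)=\widetilde O(n)$ gradient queries.

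Conversely, a total budget $T\le n/8$ satisfies $T\ge cd\min\{d,1+\sqrt{\kappa/T}\}$ by Theorem 2. Rearranging gives the lower bound. ∎

**Proof of Corollary 2.** For the upper bound, add $\frac\epsilon{2R^2}\|x-x_0\|^2$ to $r$. One proximal gradient step makes the initial gap at most $LR^2/2$. Then apply Corollary 1 with $\varepsilon=\epsilon/(LR^2)$.

For the lower bound, set $\mu=8\epsilon/(\varepsilon_0R^2)$. In both hard families, $\Delta$ lies within a known factor of four with probability at least $0.99$. Scale the linear term so that $\Delta\in[\mu R^2/8,\mu R^2/2]$ on this event. Then $\|x^*\|\le R$, and absolute error $\epsilon$ implies relative error $\varepsilon_0$. The proof of Theorem 2 applies. ∎

## Appendix D: Proof of Theorem 3

### D.1 Upper Bound

A full gradient costs $N$ queries, so Lemma 2 gives $\widetilde O(Nd)$.

For the other term, use Algorithm 2 with $\lambda=\max\{\mu,L/\sqrt N\}$. In the inner solver, start at $y$, use step size $\lambda/(8L^2)$, and take the last iterate as the next snapshot. Put $\beta=\lambda^2/(8L^2)\in[1/(8N),1/8]$.

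Within an epoch, let $u_j$ be the expected squared distance from the $j$-th iterate to $p(y)$. The exact gradient step is nonexpansive, and the proximal map contracts by $1/(1+\beta)$. The SVRG estimator has variance at most $2L^2(u_j+u_0)$. Therefore
$$(1+\beta)^2u_{j+1}\le(1+\beta/4)u_j+(\beta/4)u_0.$$
It follows that $u_j\le\big((1-\beta)^j+1/7\big)u_0$. Epochs of length $16N$ thus give (4), and the rest of Appendix A applies unchanged. The total cost is $\widetilde O(N\sqrt{\lambda/\mu})=\widetilde O(N+N^{3/4}\sqrt\kappa)$.

### D.2 The Hard Instance

Theorem 2 gives (2) when its minimum is bounded by a constant. So let $k=c\min\{d,\sqrt\kappa/N^{1/4}\}$, and assume $k_0\le k\le d/k_0$. We may also assume $G,V\le d^2$.

Draw $W=X^TX\sim\mathcal W_a$ conditioned on $\|X\|\le3\sqrt d$, and set $A=W/(9d)$. By rotation invariance, $\mathbb EA=\alpha I$ for some $\alpha\in[0,1]$. Let $B=A-\alpha I$.

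A standard Gaussian conditioned on a convex set satisfies the Gaussian logarithmic Sobolev inequality. On our set, $X\mapsto\langle Q,A\rangle$ is $\|Q\|_F/\sqrt d$-Lipschitz. Herbst's argument therefore gives
$$\mathbb E\,e^{\langle Q,B\rangle}\le e^{\|Q\|_F^2/(2d)}\qquad\text{for all symmetric }Q.\tag{5}$$

Let $s^2=2/d$ and $\eta=d^{-6}$. Under a reference law $\mathbb Q$, let $Y_0,\dots,Y_N$ be independent centered isotropic Gaussians in the space of symmetric matrices with the Frobenius inner product. Their coordinate variances are $\eta s^2$ for $Y_0$ and $(1-\eta)s^2/N$ for the others. Let $\mathbb P_B$ be this law conditioned on $\sum_{i=0}^NY_i=B$.

Draw the shares from $\mathbb P_B$, and define
$$f_i(x)=\frac L{12\sqrt N}\,x^T(\alpha I+NY_i)x-e_1^Tx,\qquad1\le i\le N.$$
Repeat each component $\lfloor n/N\rfloor$ times, and let any remaining components be $-e_1^Tx$.

Given $B$, the mean of $\alpha I+NY_i$ is $(1-\eta)A+\eta\alpha I$, which has norm at most one. A standard symmetric Gaussian has norm at most $3\sqrt d$, except with probability $e^{-cd}$. Since $N\le d$, with probability at least $0.99$ we have
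$$\|\alpha I+NY_i\|\le1+3\sqrt{2N}\le6\sqrt N\quad\text{for all }i\ge1,\qquad\|Y_0\|\le6d^{-3}.$$
All components are then $L$-smooth. The Hessian of $f$ is $A-Y_0$ multiplied by a factor of at least $L/(12\sqrt N)$. On the event of Lemma 4, it is therefore at least $\mu I$, and Lemma 4(ii) applies with $A'=A-Y_0$.

Consequently, the normalized output of the algorithm is a vector as in Lemma 3 with probability at least $0.65$. It remains to simulate the run using few measurements of $B$.

### D.3 The Information in the Transcript

Let $\mathcal T$ be the transcript, including the algorithm's seed. Define
$$\mathcal K=\mathbb E_B\,\mathrm{KL}\big(\mathbb P_B^{\mathcal T}\,\big\|\,\mathbb Q^{\mathcal T}\big).$$

**Lemma 5.** $\mathcal K\le7\,(Gd/N+3V)\log d$.

*Proof.* Rescale $(Y_1,\dots,Y_N)$ to a vector $\xi$ that is standard Gaussian under $\mathbb Q$. Write $\sum_{i\ge1}Y_i=\mathcal J\xi$, so that $\mathcal J\mathcal J^*=(1-\eta)s^2I$.

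All answers are determined by linear functionals of $\xi$. Let $\Pi$ project onto their span, and put
$$\Lambda=\mathcal J\Pi\mathcal J^*/s^2,\qquad\widehat B=\mathcal J\Pi\xi.$$
Both are functions of $\mathcal T$, and $0\preceq\Lambda\preceq(1-\eta)I$.

The gradient queries span at most $Gd$ orthonormal directions, each lying within a single share. Each such direction contributes at most $1/N$ to $\operatorname{tr}\Lambda$. The line queries add at most $3V$ further directions, each contributing at most one. Thus $\operatorname{tr}\Lambda\le Gd/N+3V$. Since $-\log(1-t)\le7t\log d$ on $[0,1-\eta]$,
$$-\log\det(I-\Lambda)\le\Gamma:=7\,(Gd/N+3V)\log d.$$

Under $\mathbb Q$, the sum of all shares has law $\mathcal N(0,s^2I)$. Its conditional law given $\mathcal T$ is $\mathcal N(\widehat B,s^2(I-\Lambda))$. By Bayes' rule, the likelihood ratio of the transcript is the ratio of these two densities at $B$. Using $(I-\Lambda)^{-1}\succeq I$, we obtain
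$$\log\frac{d\mathbb P_B^{\mathcal T}}{d\mathbb Q^{\mathcal T}}\le\frac\Gamma2+\frac{\langle B,\widehat B\rangle}{s^2}-\frac{\|\widehat B\|_F^2}{2s^2}.\tag{6}$$
The right side is at most $\Gamma/2+\|B\|_F^2/(2s^2)$, so $\mathcal K$ is finite.

We control the correlation in (6) by mutual information, as in [17]. Apply the Donsker–Varadhan inequality to the true posterior of $B$ given $\mathcal T$, with test function $2\langle B,\widehat B\rangle/s^2$. By (5) and $ds^2=2$,
$$\mathbb E\,\frac{2\langle B,\widehat B\rangle}{s^2}\le\mathrm I(B;\mathcal T)+\mathbb E\,\frac{\|\widehat B\|_F^2}{s^2}.$$
Also $\mathrm I(B;\mathcal T)\le\mathcal K$, since mutual information is the minimum of the averaged divergence over all reference laws. Taking expectations in (6) gives $\mathcal K\le\Gamma/2+\mathcal K/2$. ∎

### D.4 From Information to Measurements

We use rejection sampling to simulate the answers, in the spirit of [18]. For a Gaussian observation, each acceptance test needs only one linear measurement.

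**Lemma 6.** *Suppose linear functionals of an unknown $v\in\mathbb R^q$, with $q\le d$, can be measured. There is a procedure that can be coupled with an exact sample from $\mathcal N(v,I)$ so that, except with probability $d^{-4}$, it returns that sample and uses at most $C(1+\|v\|^2)\log d$ measurements.*

*Proof.* Averaging the squares of $O(\log d)$ Gaussian projections gives a number $u$ with $\|v\|\le u\le2\|v\|$, except with probability $d^{-5}$. If $u^2>d$, measure all coordinates of $v$ and sample directly.

Otherwise, set $M=\lceil1+80u^2\log d\rceil$ and $v_0=v/\sqrt M$. Draw $g\sim\mathcal N(0,I)$, measure $\langle v_0,g\rangle$, and accept $g$ with probability $\min\{1,e^{\langle v_0,g\rangle-1}\}$.

The accepted density is proportional to the density of $\mathcal N(v_0,I)$ multiplied by $\min\{1,e^{1-\langle v_0,g\rangle}\}$. Since $\|v_0\|^2\le1/(80\log d)$, this factor equals one outside an event of $\mathcal N(v_0,I)$-probability $d^{-10}$. The accepted law is therefore within total variation distance $d^{-10}$ of $\mathcal N(v_0,I)$.

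Each trial is accepted with probability at least $1/(2e)$. Hence $O(M+\log d)$ trials give $M$ accepted samples, except with probability $d^{-5}$. Return their sum divided by $\sqrt M$. The total failure probability is at most $2d^{-5}+Md^{-10}\le d^{-4}$. ∎

**Completion of the proof of Theorem 3.** At query $t$, express the new information in orthonormal coordinates of $\xi$ that are orthogonal to all earlier ones. There are at most $d$ of them.

Under $\mathbb Q$, their conditional law is $\mathcal N(0,I)$. Under $\mathbb P_B$, it is $\mathcal N(v_t,C_t)$, where $v_t$ is a known affine function of $B$. The covariance satisfies $0\prec C_t\preceq I$ and is determined by the queries. If its eigenvalues are $c_{t,j}$, the conditional divergence is
$$\mathcal K_t=\frac12\|v_t\|^2+\frac12\sum_j\big(c_{t,j}-1-\log c_{t,j}\big).$$
The chain rule gives $\sum_t\mathbb E\mathcal K_t=\mathcal K$.

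At most $11\mathcal K_t$ eigenvalues are below $1/2$. Along their eigenvectors, we measure the mean exactly and sample directly. On the remaining subspace, Lemma 6 and a rescaling give a sample with the correct mean and covariance $I/2$. We then add independent noise with the remaining covariance. The whole step uses $O((1+\mathcal K_t)\log d)$ measurements of $B$.

The simulation can thus be coupled with the true run, with failure probability at most $2d^2\cdot d^{-4}\le0.01$. By Lemma 5, the expected cost of the steps before the first failure is at most
$$C(G+V+\mathcal K)\log d\le C'(Gd/N+V)\log^2d.$$
Stop the simulation if it exceeds 100 times this bound.

The conditioning on $\|X\|$ has probability at least $0.99$. So for unconditioned $W\sim\mathcal W_a$, the simulation still finds the vector of Lemma 3 with probability above $1/2$. Hence
$$(Gd/N+V)\log^2d\ge cdk,$$
which is (2). Since $N\le d$, the lower bound on $G+V$ follows. ∎

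## Appendix E: Proof of Proposition 1

Let $k=c\min\{d,(\kappa/G)^{1/3}\}$ and $h=\lfloor n/(32Gk)\rfloor\ge n/(64Gk)$. Draw standard Gaussian vectors $g_1,\dots,g_\nu$, where $\nu=d+1+2a\le2d$. Set $W=\sum_jg_jg_j^T$ and $A=W/(9d)$.

The data set contains $h$ copies of each point $(\sqrt{L/(9d)}\,g_j,\,0)$, one point $(te_1,1/t)$ with $t>0$ tiny, and zeros elsewhere. These fit because $\nu h\le n/16$. We place them in uniformly random order.

The linear term of $F$ is $-e_1^Tx/n$, and
$$\nabla^2F=\frac{hL}nA+\mu I+\frac{t^2}ne_1e_1^T.$$
On the event of Lemma 4 with $b=2a$, all rows have squared norm at most $L$. Since $k^3\le c^3\kappa/G$, the last two terms of the Hessian are small enough for Lemma 4(ii). Thus a normalized $\varepsilon_0$-solution $u$ satisfies $u^TWu\le256a^2/d$.

The expected number of Gaussian rows sampled is at most $G\nu h/n\le a/16$. With probability at least $15/16$, at most $a$ distinct rows are therefore seen. By symmetry, we may number the rows in order of discovery.

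A simulator can generate $g_1,\dots,g_a$ itself and answer each line query with three measurements of
$$W_0=\sum_{j>a}g_jg_j^T\sim\mathcal W_a.$$
Since $W_0\preceq W$, it finds the vector of Lemma 3 for $W_0$ with probability above $1/2$. Hence $V\ge cdk$. ∎
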